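# Misspecification in Independent Linear Markov Games: A Sharp Comparison with State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that avoid the curse of multi-agency on large state spaces assume that each player's marginal $Q$-function is nearly linear in $d$ features whenever the opponents use softmax or greedy policies. State aggregation is the basic way to satisfy this assumption. We ask how much more accurate general linear features can be. For opponents with two actions, or with one linear head per action, the answer is a factor of order $(\log d)^{1/4}$. Given any $d$-dimensional linear model, we replace each opponent's policy by a lookup table on $O(d\log d)$ cells. At every state, the root-mean-square error over Gaussian policy parameters grows by at most this factor, apart from a polynomially small additive term. The constant does not depend on the numbers of states, actions or players, and the factor cannot be improved even with $\mathrm{poly}(d)$ cells. We prove a weaker comparison for general features, and show that the factor becomes $\tilde\Theta(\sqrt d)$ for worst-case policy parameters.

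## 1 Introduction

A model of the joint $Q$-function of a Markov game can need a number of parameters exponential in the number of players. Independent linear function approximation avoids this cost. Each player models only her own marginal $Q$-function, in which the opponents' actions are averaged out (Cui et al., 2023; Wang et al., 2023). In this framework, coarse correlated equilibria (CCE) can be learned with polynomially many samples, both online (Dai et al., 2024) and with local access to a simulator (Fan et al., 2024).

The assumption is demanding, because one feature space must work for a whole class $\Pi$ of opponent policies. Wang et al. (2023, Appendix D) showed that exact linearity for *all* policies leaves at most $dm$ states at which actions affect the transitions, where $m$ is the number of players. Fan et al. (2024) relax both hypotheses of that result. They restrict $\Pi$ to softmax policies, and they allow a misspecification error $\nu$.

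Allowing error could make a large difference. The identity matrix has full rank, yet it can be approximated entrywise in logarithmic rank. Smooth functions are approximated far better by polynomials than by step functions. One might therefore expect approximately linear games to be much richer than games with a small state abstraction. This suggests the following question:

<p align="center"><i>In modelling how opponents affect a player, how much more accurate can d linear features be than a lookup table with about d cells?</i></p>

We show that the gain is very small, and we determine its order. Table 1 summarizes the results.

| Result | Policies | Error measure | Replacement | Error of the replacement |
|---|---|---|---|---|
| Wang et al. (2023) | all | exact, $\nu=0$ | $dm$ controlled states | $0$ |
| Theorem 1 | greedy, separate heads | RMS | $\tilde O(d)$ cells per opponent | $O(\nu\log^{1/4}(dM/\nu))$ |
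| Theorem 2 | greedy, two actions | RMS | any $\mathrm{poly}(d)$ cells | $\Omega(\nu\log^{1/4}d)$ in some game |
| Theorem 3 | greedy, general separated features | RMS | $O(dM^2/\nu^2)$ stored comparisons | mean error $O(\nu^{1/2}+\nu^{2/3}\log^{1/6}(d/\nu))$ |
| Proposition 1 | greedy, separate heads | worst case | $O(d)$ cells per opponent | $\tilde\Theta(\nu\sqrt d)$ |

*Table 1: Structure forced by a $d$-dimensional model with error $\nu$. Here $M=H+1$, where $H$ is the horizon, and RMS is taken over Gaussian policy parameters. The error for Theorem 3 treats $H$, the number of actions and the separation constant as fixed.*

### 1.1 Our Contribution

**Lookup tables match linear models state by state.** Theorem 1 takes an arbitrary linear model and builds one partition of the states for each opponent. Making the opponents' policies constant on the cells costs at most $O(\log^{1/4}d)$ times the model's error at the same state, plus a negligible term. The comparison therefore holds under every state distribution at once. It needs neither generic features nor small $\nu\sqrt d$.

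**The factor is sharp.** Theorem 2 gives two-player, two-action games in which polynomial features beat every partition of polynomial size by a factor $\Omega(\log^{1/4}d)$.

**Consequences for the model.** Wherever a player matters to someone else, her state embeddings must cluster around $\tilde O(d)$ directions. The cluster radius is *quadratic* in $\nu$ (Corollary 1). If she matters everywhere, her own features can be replaced by one-hot features at a second-order cost in misspecification.

**General features.** A table with $\tilde O(d)$ cells can fail for general features with three actions. Theorem 3 shows that an opponent's effect is still captured by a small dictionary of pairwise comparisons.

### 1.2 Related Work

**Independent function approximation.** Cui et al. (2023) show that games with a state abstraction are independent linear. Theorem 1 is an approximate converse. The closest converse we know is the all-policy result of Wang et al. (2023), which allows neither misspecification nor a restricted class. Gai and Shi (2026) assume linearity for all policies in robust games. Our results concern the scope of these models and give no new sample complexity bound.

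**Misspecification and core sets.** The factor $\sqrt d$ lost in extrapolating from a core set, and its tightness via random projections, are due to Du et al. (2020) and Lattimore et al. (2020). Proposition 1 adapts these ideas. Our anchor selection follows the core sets of Yin et al. (2022) and Fan et al. (2024). Its determinant analysis is close to those of DeVore et al. (2013) and Vakili et al. (2021).

**Linear approximation of thresholds.** Spectral lower bounds for approximating neurons by fixed features are known under specific, highly symmetric input distributions (Yehudai and Shamir, 2019; Kamath et al., 2020). Theorem 1 applies to every set of inputs. Our Lemma 2 is related to local nondeterminism of Gaussian fields (Pitt, 1978), where the constants depend on the ambient dimension. Its proof uses the rotation argument by which Kindler, Kirshner and O'Donnell (2018) bound Hermite tails. The argmax kernel that we use appears in Frieze and Jerrum (1997).

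## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $e_b$ for a standard basis vector. Logarithms are natural, and $C,c>0$ are absolute constants. For a function $f$ of Gaussian variables, $\|f\|=(\mathbb E f^2)^{1/2}$.

### 2.1 Markov Games

A game has $m\ge2$ players, horizon $H$, and a possibly infinite state space $\mathcal S$. Player $j$ has action set $[A_j]$, where $2\le A_j\le A$. The transitions are $\mathbb P_h$ and the rewards are $r_{h,i}\in[0,1]$. Put $M=H+1$.

Fix a player $i$, a step $h$ and a continuation value $V:\mathcal S\to[0,H+1-h]$. For a state-action pair $z=(s,a)$ of player $i$ and an opponent profile $\mathbf b$, define
$$u_z(\mathbf b)=r_{h,i}(s,a,\mathbf b)+\mathbb P_hV(s,a,\mathbf b)\in[0,M].$$
The marginal $Q$-function is $Q_{h,i}^{\pi_{-i},V}(z)=\mathbb E_{\mathbf b\sim\pi_{-i}(s)}u_z(\mathbf b)$.

The *influence* of opponent $j$ at $z$ is
$$\mathrm{Inf}_j(z)=\mathbb E_{\mathbf b_{-j}}\mathrm{Var}_{b_j}u_z(\mathbf b),$$
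where the actions are independent and uniform.

### 2.2 Independent Function Approximation

Each player $j$ has features $\phi_j(s,b)\in\mathbb R^d$ of norm at most one.

**Assumption 1** (Fan et al., 2024, who take $B=H\sqrt d$). For all $i,h,V$ and $\pi\in\Pi$, there is $w$ with $\|w\|_2\le B$ and
$$\sup_z\big|Q_{h,i}^{\pi_{-i},V}(z)-\phi_i(z)^\top w\big|\le\nu .$$

The class $\Pi_{\rm soft}$ consists of the product policies with $\pi_j(b\mid s)\propto\exp(\phi_j(s,b)^\top\theta_j)$. Its limits include the *greedy* policies, which maximize $\phi_j(s,b)^\top\theta_j$ and break ties uniformly. Fan et al. use $\Pi_{\rm soft}$ under random access, and a larger class under local access (see Appendix A).

We say that player $j$ has *separate heads* if $\phi_j(s,b)=\psi_j(s)\otimes e_b$ for some nonzero state embedding $\psi_j(s)$. Put $x_j(s)=\psi_j(s)/\|\psi_j(s)\|_2$. Her parameter is then a matrix $\Theta_j$ with one row per action, and her greedy action is $\arg\max\Theta_jx_j(s)$.

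A two-action player with arbitrary distinct features has the same policies as a player with separate heads on $\psi_j(s)=\phi_j(s,1)-\phi_j(s,2)$. Our results about opponents with separate heads therefore cover this case too.

### 2.3 Linear Models and Lookup Tables

Let the opponents have separate heads, and let $\Theta=(\Theta_j)_{j\ne i}$ have independent standard Gaussian entries. The marginal $Q$-value against the greedy policies is
$$g_z(\Theta)=u_z\big((\arg\max\Theta_jx_j(s))_{j\ne i}\big).$$
One may read $\Theta$ as describing opponents with random linear preferences.

A *linear model of dimension $d$* consists of any feature map $\phi(z)\in\mathbb R^d$ and any square-integrable coefficient map $w(\Theta)\in\mathbb R^d$. Its error at $z$ is
$$\mathrm{err}(z)=\|g_z-\phi(z)^\top w\|.$$
Assumption 1 with $\Pi\supseteq\Pi_{\rm soft}$ gives a model with $\mathrm{err}(z)\le\nu$ for all $z$ (Appendix A). We let $W\subset L^2$ be the span of the coordinates of $w$. Thus $\dim W\le d$ and $\mathrm{dist}(g_z,W)\le\mathrm{err}(z)$.

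A list of *anchors* $z_t=(s_t,a_t)$, $t\in[n]$, defines a *lookup table* as follows. Let $\chi_j(s)$ be the point of $\{\pm x_j(s_t)\}_{t\le n}$ nearest to $x_j(s)$. Let $\Delta_j(s)\in[0,\pi/2]$ be the angle between them. Opponent $j$ now plays $\arg\max\Theta_j\chi_j(s)$, which is constant on each of at most $2n$ cells. The resulting $Q$-value is
$$\tilde g_z(\Theta)=u_z\big((\arg\max\Theta_j\chi_j(s))_{j\ne i}\big).$$

## 3 Construction and Guarantees

### 3.1 Selecting the Anchors

We run a core-set construction on the functions $g_z$, each divided by the error that we can afford at $z$. The construction uses knowledge of the game and serves only the analysis.

> **Algorithm 1: Select-Anchors**
>
> **Input:** a linear model and a tolerance $\delta\in(0,M/2]$.
>
> 1. Set $f_z=g_z/(\mathrm{err}(z)+\delta)$ for every $z$. Start with an empty list.
> 2. With current list $z_1,\dots,z_n$, define
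> $$\mathrm{res}(z)=\min_{\lambda\in\mathbb R^n}\Big\|f_z-\sum_t\lambda_tf_{z_t}\Big\|^2+\|\lambda\|_2^2 .$$
> 3. If some $z$ has $\mathrm{res}(z)>7$, append it and go to step 2.
> 4. If the list is empty, append any pair. Return the list.

**Lemma 1.** Algorithm 1 returns at most $5d\log(M/\delta)$ anchors.

At termination, every $g_z$ is close to a linear combination of the anchor functions. The main step is to show that the nearest anchors alone do almost as well as this combination.

**Lemma 2.** For any anchors $z_1,\dots,z_n$, any pair $z$, any $\lambda\in\mathbb R^n$ and any $L\ge1$,
$$\|g_z-\tilde g_z\|\le5L^{1/4}\Big(\Big\|g_z-\sum_t\lambda_tg_{z_t}\Big\|+e^{-L}\sum_t|\lambda_t|\,\|g_{z_t}\|\Big).$$

The reason is that greedy actions jump as $\Theta$ varies, so $g_z$ has substantial weight at high Hermite degrees. At those degrees, states with different embeddings are almost orthogonal. Distant anchors therefore cannot help.

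### 3.2 Theoretical Results

The next theorem and its corollary are proved in Appendix B.

**Theorem 1.** Let the opponents of player $i$ have separate heads, and fix $h$ and $V$. For every linear model of dimension $d$ and every $\delta\in(0,M/2]$, Algorithm 1 gives a lookup table with at most $10d\log(M/\delta)$ cells per opponent such that, for every $z$,
$$\|g_z-\tilde g_z\|\le32\,\big(\mathrm{err}(z)+\delta\big)\log^{1/4}(dM/\delta).$$

Taking $\delta=M/\mathrm{poly}(d)$ gives $O(d\log d)$ cells and a factor $O(\log^{1/4}d)$. All opponents are aggregated at once, with no loss in $m$. The following consequence involves no averaging over policies.

**Corollary 1.** In the setting of Theorem 1, suppose that Assumption 1 holds with $\Pi\supseteq\Pi_{\rm soft}$ and $\nu\in(0,1]$. There is a lookup table with at most $10d\log(M/\nu)$ cells per opponent that has two properties.

i) For every $z=(s,a)$ and every $j\ne i$,
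$$\mathrm{Inf}_j(z)\,\Delta_j(s)\le C\nu^2\sqrt{\log(dM/\nu)} .$$

ii) Suppose that $\phi_j(s,b)=x_j(s)\otimes e_b$, and that $\max_a\mathrm{Inf}_j(s,a)\ge\gamma^2$ at every state. Consider any marginal $Q$-function of player $j$, for any step, continuation value and policy in $\Pi$. It is uniformly within
$$\nu+CB\gamma^{-2}\nu^2\sqrt{\log(dM/\nu)}$$
of a function of $(\chi_j(s),b)$.

**An example.** Take two players with two actions, $H=1$ and $V=0$. Let $\mathcal S$ be any subset of the unit sphere of $\mathbb R^k$, with $\psi_2(s)=s$ and $r_1=\mathbf 1\{a_1=a_2\}$. Then $\|g_z-\tilde g_z\|^2=\Delta_2(s)/\pi$.

A cover of $\mathcal S$ by $N$ caps of radius $r$ gives a model of dimension $2N$ with error $\sqrt{r/\pi}$. Conversely, a model of dimension $d$ with error $\nu$ gives a cover by $10d\log(2/\nu)$ caps of radius $O(\nu^2\sqrt{\log(2d/\nu)})$. So covering numbers determine the best possible error up to logarithms. On the whole sphere, error $ck^{-1/4}$ requires $d=2^{\Omega(k)}$. Yet if $r_2$ is linear in $\phi_2$, the game has an exact centralized model of dimension $O(k)$.

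**Optimality of the factor.** Appendix C proves a matching lower bound.

**Theorem 2.** For every $K\ge1$ there is a constant $C_K$ such that, for infinitely many $d$, some two-player, two-action game has both properties below.

i) A linear model of dimension $d$ has $\mathrm{err}(z)\le C_K(\log d)^{-1/4}$ for all $z$.

ii) Take any measurable partition of $\mathcal S$ into at most $d^K$ cells. Assign to each $\Theta$ any opponent policy, possibly randomized, that is constant on the cells. For some $z$, the resulting $Q$-value is at $L^2$ distance at least $1/4$ from $g_z$.

**General features.** Now consider one opponent $j$ with general features, and fix the policies of the remaining opponents. Write $u_z(b)\in[0,M]$ for the resulting payoff of player $i$, and put
$$g_z(\theta)=u_z\big(\arg\max_b\phi_j(s,b)^\top\theta\big),\qquad\theta\sim N(0,I).$$

In this setting $\tilde O(d)$ cells do not always suffice. Let $v_1,\dots,v_d$ be equally spaced unit vectors in the plane, where $4$ divides $d$. Give state $(t,t')$ the three features $0,-v_t,-v_{t'}$, for those pairs whose angle lies in $[\pi/3,2\pi/3]$. Let $u_z(b)=\mathbf 1\{b=1\}$. Each $g_z$ is then the indicator of a union of some of $d$ fixed sectors, so an exact model of dimension $d$ exists. But there are $\Omega(d^2)$ such functions at mutual distance at least $d^{-1/2}$.

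What can be aggregated is the set of comparisons between actions. Call the features *$\alpha$-separated*, where $0<\alpha\le1$, if at each state they are distinct and any two of the $\binom{A_j}2$ lines spanned by their differences make an angle with sine at least $\alpha$. This condition does not relate different states.

**Theorem 3.** Let the features of player $j$ be $\alpha$-separated. Suppose that a linear model of dimension $d$ has $\mathrm{err}(z)\le\eta M$ for all $z$, where $0<\eta\le1$. Then there is a set $E$ of at most $2d/\eta^2$ unit vectors with the following property. For every $z$, some action rule $\tilde b_z(\theta)$ reads at most $\binom A2$ of the bits $\mathrm{sign}\langle v,\theta\rangle$, $v\in E$, and satisfies
$$\mathbb E\big|g_z(\theta)-u_z(\tilde b_z(\theta))\big|\le CM\Big(A^3\sqrt{\eta/\alpha}+A^2\eta^{2/3}\log^{1/6}(2d/\eta)\Big).$$

The proof is in Appendix D. For fixed $A$ there are only $\mathrm{poly}(d/\eta)$ such rules. For fixed $A$ and $\alpha$, the error divided by $M$ vanishes whenever $\eta\log^{1/4}(2d)\to0$. This is the same threshold as in Theorems 1 and 2.

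**Worst-case policy parameters.** The average over $\Theta$ in the conclusion of Theorem 1 cannot be replaced by a supremum.

**Proposition 1.**

i) Let Assumption 1 hold with $\Pi\supseteq\Pi_{\rm soft}$, and let the opponents of player $i$ have separate heads. Each opponent has a partition into at most $4d+1$ cells with the following property. Every greedy profile can be replaced by one that is constant on the cells, changing $Q_{h,i}^{\pi_{-i},V}(z)$ by at most $5\nu\sqrt d$ for all $h,V,z$.

ii) Let $N\ge2$ be a power of two and $\nu\in(0,1)$. Some two-player, two-action game satisfies Assumption 1 for $\Pi_{\rm soft}$ with $d=O(\nu^{-2}\log^3N)$ and $B=\sqrt d$, while every partition into fewer than $N$ cells incurs error at least $1/2$ for some greedy policy.

Fan et al. learn an $(\varepsilon+3\nu\sqrt dH)$-CCE. By part i), their per-step error floor has the same order as the cost of making the opponents tabular in the worst case. Theorem 1 shows that better error propagation would not enlarge the model much, since the clustering is already present at error $\tilde O(\nu)$.

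## 4 Conclusion

For opponents with two actions or separate heads, linear features improve on state aggregation by a factor of at most $O(\log^{1/4}d)$, and this order is attained. Allowing misspecification therefore does little to let independent linear models describe interaction across many dissimilar states.

Several points remain open. Theorem 2 concerns root-mean-square error, and we do not know whether the logarithm is needed under the stronger uniform hypothesis of Assumption 1. We do not claim that the exponents in Theorem 3 are optimal, or that its separation condition is necessary. Our results also do not cover clipped or other nonlinear predictors.

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

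Cui, Q., Zhang, K., and Du, S. S. (2023). Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. *COLT*.

Dai, Y., Cui, Q., and Du, S. S. (2024). Refined sample complexity for Markov games with independent linear function approximation. *COLT*.

DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Fan, J., Han, Y., Zeng, J., Cai, J.-F., Wang, Y., Xiang, Y., and Zhang, J. (2024). RL in Markov games with independent function approximation: Improved sample complexity bound under the local access model. *AISTATS*. arXiv:2403.11544.

Frieze, A. and Jerrum, M. (1997). Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*.

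Gai, J. and Shi, L. (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.

Kamath, P., Montasser, O., and Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

Kindler, G., Kirshner, N., and O'Donnell, R. (2018). Gaussian noise sensitivity and Fourier tails. *Israel J. Math.*

Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. (2019). Combinatorial algorithms for optimal design. *COLT*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.*

Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

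Wang, Y., Liu, Q., Bai, Y., and Jin, C. (2023). Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. *COLT*.

Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.

Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C. (2022). Efficient local planning with linear function approximation. *ALT*.

## A Remarks on the Policy Classes

**From Assumption 1 to a linear model.** Greedy policies are pointwise limits of softmax policies, and the coefficients $w$ lie in a compact ball. Assumption 1 therefore passes to greedy policies.

To choose $w(\Theta)$ measurably, take a countable set $Z_0$ of pairs on which $(g_z,\phi_i(z))$ is dense among all its values in $L^2\times\mathbb R^d$. Let $w(\Theta)$ be the vector of least norm with error at most $\nu$ on $Z_0$. It is the pointwise limit of the least-norm vectors for increasing finite subsets of $Z_0$, so it is measurable. Its norm is at most $B$, so density gives $\mathrm{err}(z)\le\nu$ for every $z$.

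**Finite temperature.** Passing to the limit is not essential. Let $g_z^\beta$ be the $Q$-value when opponent $j$ uses softmax logits $\beta Y_j$, where $Y_j=\Theta_jx_j(s)$. Then
$$|g_z^\beta-g_z|\le M\min\Big\{1,\sum_j\sum_{b<b'}e^{-\beta|Y_{jb}-Y_{jb'}|}\Big\}.$$
Each exponential has expectation at most $1/\beta$, so $\|g_z^\beta-g_z\|\le MA\sqrt{m/\beta}$. Theorem 1 thus applies to a model of the functions $g_z^\beta$, with this amount added to its error.

**The local access class.** Under local access, Fan et al. allow each player to use one softmax policy on an arbitrary set of states and another on its complement. This class forces a stronger conclusion.

**Proposition 2.** Suppose that Assumption 1 holds for this class. For fixed $i,h,V$, fewer than $2d$ states have $\max_a\mathrm{Var}(g_{(s,a)})>4\nu^2$.

*Proof.* Suppose that $z_1,\dots,z_{2d}$ lie at distinct states and have variance above $4\nu^2$. Draw independent copies $\Theta,\Theta'$. Let $X_t$ be $g_{z_t}(\Theta)$ or $g_{z_t}(\Theta')$ according to independent fair coins.

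Every realization of $X$ comes from a limit of policies in the class. It is therefore within $\nu$, coordinatewise, of a fixed subspace of $\mathbb R^{2d}$ of dimension at most $d$. Let $P$ project onto the orthogonal complement, so that $\operatorname{tr}P\ge d$. Given $\Theta,\Theta'$, the covariance of $X$ is diagonal with entries $(g_{z_t}(\Theta)-g_{z_t}(\Theta'))^2/4$. Hence
$$2d\nu^2\ge\mathbb E\|PX\|_2^2\ge\tfrac12\sum_tP_{tt}\mathrm{Var}(g_{z_t})>2d\nu^2,$$
a contradiction. ∎

## B Proof of Theorem 1

### B.1 Proof from Lemmas 1 and 2

Put $R=M/\delta\ge2$ and $\omega(z)=\mathrm{err}(z)+\delta$. Then $\|f_z\|\le R$ for all $z$. By Lemma 1 there are $n\le5d\log R\le dR^2$ anchors, and hence at most $10d\log R$ cells per opponent.

Fix $z$. At termination, some $\lambda$ satisfies $\|f_z-\sum_t\lambda_tf_{z_t}\|\le\sqrt7$ and $\|\lambda\|_2\le\sqrt7$. With $\lambda'_t=\omega(z)\lambda_t/\omega(z_t)$, this gives
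$$\Big\|g_z-\sum_t\lambda_t'g_{z_t}\Big\|\le\sqrt7\,\omega(z),\qquad\sum_t|\lambda_t'|\,\|g_{z_t}\|\le\sqrt{7n}\,R\,\omega(z).$$
Take $L=2\log(dR)\ge1$, so that $e^{-L}\sqrt nR\le1$. Lemma 2 yields
$$\|g_z-\tilde g_z\|\le10\sqrt7\,L^{1/4}\omega(z)\le32\,\omega(z)\log^{1/4}(dR).\qquad∎$$

### B.2 Proof of Lemma 1

Suppose that step 3 has appended $n$ pairs, and let $\Gamma$ be the Gram matrix of $f_{z_1},\dots,f_{z_n}$. By the Schur complement formula, appending $z$ multiplies $\det(I+\Gamma)$ by $1+\mathrm{res}(z)$. Thus $\det(I+\Gamma)\ge8^n\ge e^{2n}$.

Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ and $\Gamma''$ are the Gram matrices of the projections onto $W$ and $W^\perp$. The matrix $\Gamma'$ has rank at most $d$ and trace at most $nR^2$. The matrix $\Gamma''$ has trace at most $n$, because $\mathrm{dist}(f_z,W)\le1$. Therefore
$$\det(I+\Gamma)\le\det(I+\Gamma')\,e^{\operatorname{tr}\Gamma''}\le(1+nR^2/d)^d\,e^n.$$
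With $y=n/d$, the two bounds give
$$y\le\log(1+y)+2\log R\le y/2+0.2+2\log R.$$
Hence $y\le4\log R+0.4\le5\log R$. ∎

### B.3 Proof of Lemma 2

Let $Y,Y'$ be standard Gaussian vectors in $\mathbb R^{A_j}$ with cross-covariance $\rho I$. Put $b=\arg\max Y$ and $b'=\arg\max Y'$, and define
$$\kappa_j(\rho)=1-\tfrac{A_j}{A_j-1}\Pr[b\ne b'].$$
The following facts are proved in Appendix E.

**Lemma 3.**

i) $\mathbb E[f(b')\mid b]=\kappa_j(\rho)f(b)$ for every mean-zero $f:[A_j]\to\mathbb R$.

ii) $\kappa_j(\rho)=\sum_{k\ge1}a_{j,k}\rho^k$, where $a_{j,k}\ge0$ and $\sum_ka_{j,k}=1$.

iii) $1-\kappa_j(\rho^{\ell^2})\le\ell\,(1-\kappa_j(\rho))$ for $\rho\in[0,1]$ and integers $\ell\ge1$.

iv) $1-\kappa_j(\cos\Delta)\ge\Delta/\pi$ for $\Delta\in[0,\pi/2]$.

**Step 1: an orthogonal expansion.** Let $u_z=\sum_Tu_z^T$ be the Efron–Stein decomposition under the uniform measure (O'Donnell, 2014, Chapter 8). Here $T$ ranges over sets of opponents. The component $u_z^T$ depends only on the coordinates in $T$ and has mean zero in each of them. The matrices $\Theta_j$ are independent, so Lemma 3(i) gives
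$$\langle g_z,g_{z'}\rangle=\sum_T\langle u_z^T,u_{z'}^T\rangle\prod_{j\in T}\kappa_j\big(\langle x_j(s),x_j(s')\rangle\big).\tag{1}$$

For a vector $\mathbf k=(k_j)_{j\ne i}$ of nonnegative integers, let $T(\mathbf k)$ be its support, and put $a_{\mathbf k}=\prod_{j\in T(\mathbf k)}a_{j,k_j}$. By (1) and Lemma 3(ii), the vectors
$$G_z=\bigoplus_{\mathbf k}\ \sqrt{a_{\mathbf k}}\ u_z^{T(\mathbf k)}\otimes\bigotimes_jx_j(s)^{\otimes k_j}$$
have the same inner products as the functions $g_z$.

Fix $z=(s,a)$, and define
$$\rho_j=\cos\Delta_j(s)=\max_t|\langle x_j(s),x_j(s_t)\rangle|,\qquad p(\mathbf k)=a_{\mathbf k}\|u_z^{T(\mathbf k)}\|^2,\qquad y(\mathbf k)=\prod_{j\in T(\mathbf k)}\rho_j^{k_j}.$$
For $\tau>0$ put
$$\mathcal E(\tau)=\sum_{\mathbf k}p(\mathbf k)\big(1-y(\mathbf k)^\tau\big)=\sum_T\|u_z^T\|^2\Big(1-\prod_{j\in T}\kappa_j(\rho_j^\tau)\Big).$$
The calculation behind (1), applied to the embeddings $x_j(s)$ and $\chi_j(s)$, shows that
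$$\|g_z-\tilde g_z\|^2=2\mathcal E(1).\tag{2}$$

**Step 2: the anchors cannot explain high degrees.** Let $\mathcal N=\{\mathbf k:y(\mathbf k)\le e^{-L}\}$. Let $G^{\rm hi}$ be the part of $G_z$ indexed by $\mathcal N$. Then
$$\|G^{\rm hi}\|^2=\langle G^{\rm hi},G_z\rangle=\sum_{\mathbf k\in\mathcal N}p(\mathbf k)=:p(\mathcal N).$$
For every anchor, the definition of $\rho_j$ and the Cauchy–Schwarz inequality give
$$|\langle G^{\rm hi},G_{z_t}\rangle|\le\sum_{\mathbf k\in\mathcal N}a_{\mathbf k}\|u_z^{T(\mathbf k)}\|\,\|u_{z_t}^{T(\mathbf k)}\|\,y(\mathbf k)\le e^{-L}\|G^{\rm hi}\|\,\|g_{z_t}\|.$$
Pair $G^{\rm hi}$ with $G_z=(G_z-\sum_t\lambda_tG_{z_t})+\sum_t\lambda_tG_{z_t}$. We obtain
$$\sqrt{p(\mathcal N)}\le\Big\|g_z-\sum_t\lambda_tg_{z_t}\Big\|+e^{-L}\sum_t|\lambda_t|\,\|g_{z_t}\|.\tag{3}$$

**Step 3: subadditivity.** We claim that, for every integer $\ell\ge1$,
$$\mathcal E(\ell^2\tau)\le\ell\,\mathcal E(\tau).\tag{4}$$
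Put $q_j=1-\kappa_j(\rho_j^{\ell^2\tau})\in[0,1]$. For fixed $T$, the function $F(r)=1-\prod_{j\in T}(1-rq_j)$ is concave on $[0,1]$ and vanishes at $0$. So $F(1)\le\ell F(1/\ell)$. Lemma 3(iii) gives $q_j/\ell\le1-\kappa_j(\rho_j^\tau)$, and hence $F(1/\ell)\le1-\prod_{j\in T}\kappa_j(\rho_j^\tau)$. Summing over $T$ with weights $\|u_z^T\|^2$ proves (4).

**Step 4: high degrees control the table's error.** Take $\ell=\lceil4\sqrt L\rceil\le5\sqrt L$ and $\tau=\ell^{-2}$. For $\mathbf k\notin\mathcal N$, the number $\xi=y(\mathbf k)^\tau$ is at least $e^{-1/16}$. Therefore
$$1-\xi^{16}=(1-\xi)\sum_{r=0}^{15}\xi^r\ge(1-\xi)\sum_{r=0}^{15}\Big(1-\frac r{16}\Big)\ge8(1-\xi).$$
Together with (4), this gives
$$8\sum_{\mathbf k\notin\mathcal N}p(\mathbf k)\big(1-y(\mathbf k)^\tau\big)\le\mathcal E(16\tau)\le4\mathcal E(\tau).$$
So at least half of $\mathcal E(\tau)$ comes from $\mathcal N$, and $\mathcal E(\tau)\le2p(\mathcal N)$. By (2) and (4),
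$$\|g_z-\tilde g_z\|^2\le2\ell\,\mathcal E(\tau)\le20\sqrt L\,p(\mathcal N).$$
Taking square roots and using (3) proves the lemma. ∎

### B.4 Proof of Corollary 1

Apply Theorem 1 with $\delta=\nu$. We have $\mathrm{Inf}_j(z)=\sum_{T\ni j}\|u_z^T\|^2$. So (2) and Lemma 3(iv) give
$$\|g_z-\tilde g_z\|^2\ge2\,\mathrm{Inf}_j(z)\big(1-\kappa_j(\rho_j)\big)\ge\tfrac2\pi\,\mathrm{Inf}_j(z)\,\Delta_j(s).$$
This proves i).

For ii), part i) bounds $\Delta_j(s)$ by $C\gamma^{-2}\nu^2\sqrt{\log(dM/\nu)}$ at every state. By Assumption 1, each marginal $Q$-function of player $j$ is within $\nu$ of $x_j(s)^\top w_b$, for some vectors with $\|w_b\|_2\le B$. This is in turn within $B\Delta_j(s)$ of $\chi_j(s)^\top w_b$. ∎

## C Proof of Theorem 2

Let $\mathcal S$ be the unit sphere of $\mathbb R^k$, with uniform measure $\mu$. Take $H=1$, $V=0$, $\psi_2(s)=s$ and $r_1=\mathbf 1\{a_2=1\}$. Then
$$g_z=\tfrac12+\tfrac12\,\mathrm{sign}\langle\theta,s\rangle,$$
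where $\theta\sim N(0,I_k)$ is the normalized difference of the two rows of $\Theta_2$. By Sheppard's formula, $\kappa_2(\rho)=\frac2\pi\arcsin\rho$. The Taylor coefficients of this function are the squared Hermite coefficients of the sign function. They have order $r^{-3/2}$ at odd degrees $r$.

**The linear model.** Truncate the Hermite expansion of the sign function at degree $n$, and evaluate it at $\langle\theta,s\rangle$. This is a polynomial of degree at most $n$ in $s$. Monomial features therefore give a model with $d=\binom{n+k}n$ and $\mathrm{err}(z)\le Cn^{-1/4}$.

Choose an integer $q$ with $K\log(e(q+1))\le q/16$, and let $k=qn$. Then $\log d\le n\log(e(q+1))$. This proves i), and it also gives $d^K\le e^{k/16}$.

**Partitions.** The cap bound of Ball (1997, Lemma 2.2) states that $\mu\{s':\langle s,s'\rangle>1/2\}\le e^{-k/8}$. Also $\kappa_2(1/2)=1/3$. So for every cell $U$ of positive measure,
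$$\mathbb E_\theta\big(\mathbb E_\mu[\mathrm{sign}\langle\theta,s\rangle\mid s\in U]\big)^2=\mathbb E\big[\kappa_2(\langle s,s'\rangle)\mid s,s'\in U\big]\le\frac13+\frac{e^{-k/8}}{\mu(U)}.$$
In this game, a policy that is constant on the cells has a $Q$-function that is constant on the cells. The best constant on each cell is the conditional mean. The squared error, averaged over $\theta$ and $\mu$, is therefore at least
$$\frac14\Big(1-\frac13-d^Ke^{-k/8}\Big)\ge\frac1{12}$$
for large $n$. Since $1/12>1/16$, some state has error at least $1/4$. ∎

## D Proof of Theorem 3

Rescale so that $M=1$. Let $h_k$ be the orthonormal Hermite polynomials. For unit vectors $v,v'$,
$$\mathbb E\big[h_k(\langle v,\theta\rangle)\,h_{k'}(\langle v',\theta\rangle)\big]=\mathbf 1\{k=k'\}\langle v,v'\rangle^k.$$
Let $R_{v,N}$ be the orthogonal projection onto the closed span of $\{h_k(\langle v,\cdot\rangle):k\ge N\}$.

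**Step 1: the dictionary.** Put $n^*=\lfloor2d/\eta^2\rfloor+1$ and $L=\log n^*$. Let $\Delta(v)$ be the angle from $v$ to $\pm E$, with $\Delta(v)=\pi/2$ if $E$ is empty. Put $N(v)=2L/\Delta(v)^2$. Starting from $E=\emptyset$, add $v$ to $E$ whenever $\Delta(v)>0$ and some $z$ has $\|R_{v,N(v)}g_z\|>2\eta$.

Suppose that this happens $n^*$ times. Let $\zeta_t$ be the normalized projection of $g_{z_t}$ found at step $t$. Since $\cos\Delta\le e^{-\Delta^2/2}$, we have $|\langle\zeta_t,\zeta_{t'}\rangle|\le e^{-L}=1/n^*$ for $t'<t$. The Gram matrix of the $\zeta_t$ thus has norm at most $2$. With $P_W$ the projection onto $W$, it follows that $\sum_t\|P_W\zeta_t\|^2\le2d$. On the other hand,
$$2\eta<\langle\zeta_t,g_{z_t}\rangle=\langle P_W\zeta_t,g_{z_t}\rangle+\langle\zeta_t,g_{z_t}-P_Wg_{z_t}\rangle\le\|P_W\zeta_t\|+\eta.$$
So $n^*\eta^2<2d$, a contradiction. The process therefore stops with $|E|\le2d/\eta^2$, and then
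$$\|R_{v,N}g_z\|\le2\eta\qquad\text{for all }z,\ v\text{ and }N\ge N(v).\tag{5}$$

**Step 2: comparisons far from the dictionary have little effect.** Fix $z=(s,a)$ and actions $b\ne b'$. Let $v$ be the unit vector along $\phi_j(s,b)-\phi_j(s,b')$. Let $\theta_\perp$ be standard Gaussian in $v^\perp$, and put $F(y)=\mathbb E\,g_z(yv+\theta_\perp)$. Then $\|R_{v,N}g_z\|$ is the norm of the Hermite tail of $F$ from degree $N$ on.

By $\alpha$-separation, each of the other pairwise comparisons changes its outcome between $y$ and $y'$ with probability at most $|y-y'|/\alpha$. So $F$ is $\Lambda$-Lipschitz on each open half-line, where $\Lambda=A^2/\alpha$. At $y=0$, almost surely no other pair is tied. The jump of $F$ at $0$ is therefore
$$J_{bb'}=p_{bb'}\,\big(u_z(b)-u_z(b')\big),$$
where $p_{bb'}$ is the probability that $b$ and $b'$ are the maximizers at $\theta_\perp$. Thus $F$ is the sum of $J_{bb'}\mathbf 1\{y>0\}$ and a $\Lambda$-Lipschitz function.

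For $N\ge1$, the tail of $\mathbf 1\{y>0\}$ has norm at least $cN^{-1/4}$, by the coefficient estimate in Appendix C. The tail of a $\Lambda$-Lipschitz function $f$ has norm at most $\Lambda N^{-1/2}$, because $\sum_kk\hat f(k)^2=\|f'\|^2$. By (5),
$$c\,|J_{bb'}|\,N^{-1/4}\le2\eta+\Lambda N^{-1/2}.$$
Taking $N=\max\{N(v),\Lambda^2/\eta^2\}$ gives
$$|J_{bb'}|\le C\big(\sqrt{\Lambda\eta}+\eta L^{1/4}\Delta(v)^{-1/2}\big).\tag{6}$$

**Step 3: rounding.** Let $r=\eta^{2/3}L^{1/6}$. We may assume that $r<1$, since otherwise the bound is trivial. Call a pair of actions *near* if its direction has $\Delta(v)\le r$, and *far* otherwise. The hyperplanes of the near pairs cut the parameter space into open convex cones.

The standard Gaussian measure $\mathsf G$, conditioned on an open convex set $U$, satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). In particular, for $f$ of bounded variation with conditional median $\mathrm{med}_Uf$,
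$$\int_U|f-\mathrm{med}_Uf|\,d\mathsf G\le\sqrt{\pi/2}\int_U|\nabla f|\,d\mathsf G .$$
Inside the cones, $g_z$ jumps only across faces that belong to far pairs. The face of $\{b,b'\}$ contributes $|J_{bb'}|/\sqrt{2\pi}$ to the total Gaussian variation.

On each cone, choose an action whose payoff is a median of $g_z$ there. Assign arbitrary actions to the sign patterns that do not occur. This rule reads only the near comparisons, and its mean absolute error is at most $\frac12\sum_{\rm far}|J_{bb'}|$.

Finally, replace each near direction by the closest vector of $\pm E$. Each bit changes with probability at most $r/\pi$. By (6), the total error is at most
$$CA^2\big(\sqrt{\Lambda\eta}+\eta L^{1/4}r^{-1/2}+r\big)\le C\big(A^3\sqrt{\eta/\alpha}+A^2\eta^{2/3}L^{1/6}\big).$$
Since $L\le2\log(2d/\eta)$, the theorem follows. ∎

## E Proof of Auxiliary Results

### E.1 Proof of Lemma 3

We drop the index $j$. The law of $(b,b')$ is invariant under simultaneous permutations of the actions. So $b$ is uniform, and given $b$ and the event $b'\ne b$, the action $b'$ is uniform on the others. This gives i).

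For ii), take $f$ with mean zero and variance one. Then $\kappa(\rho)=\mathbb E[f(b)f(b')]$. Mehler's formula (O'Donnell, 2014, Chapter 11) writes this as $\sum_ka_k\rho^k$, where $a_k$ is the degree-$k$ Hermite weight of $f\circ\arg\max$. In particular, $\kappa$ increases from $0$ to $1$ on $[0,1]$.

The remaining parts use the argument of Kindler et al. (2018). Let $Z,Z'$ be independent standard Gaussian vectors, and put
$$Y_r=\cos(r\vartheta/\ell)\,Z+\sin(r\vartheta/\ell)\,Z',\qquad r=0,\dots,\ell.$$
If $Y_0$ and $Y_\ell$ have different maximizers, then so do two consecutive vectors. Hence
$$1-\kappa(\cos\vartheta)\le\ell\big(1-\kappa(\cos(\vartheta/\ell))\big).\tag{7}$$

For iii), choose $\vartheta\in[0,\pi/2]$ with $\cos\vartheta=\rho^{\ell^2}$. The power series of $-\log\cos x$ has nonnegative coefficients and starts at $x^2$. So $\cos(\vartheta/\ell)^{\ell^2}\ge\cos\vartheta$, that is, $\cos(\vartheta/\ell)\ge\rho$. Now use (7) and the monotonicity of $\kappa$.

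For iv), let $\Delta>0$, and apply (7) with $\vartheta=\pi/2$ and $\ell=\lceil\pi/(2\Delta)\rceil\le\pi/\Delta$. This gives $1\le\ell\,(1-\kappa(\cos\Delta))$. ∎

### E.2 Proof of Proposition 1

**Part i).** We may assume that the features $\phi_i$ span $\mathbb R^d$. We use the exchange argument for optimal designs (see Madan et al., 2019). Choose $z_1,\dots,z_{2d}$ so that the determinant of $\Sigma=\sum_t\phi_i(z_t)\phi_i(z_t)^\top$ is at least $\frac{2d+1}{2d+2}$ times its supremum.

Adding a pair $z$ multiplies the determinant by $1+\ell$, where $\ell=\phi_i(z)^\top\Sigma^{-1}\phi_i(z)$. The $2d+1$ leverage scores then sum to $d$. Removing the pair with the smallest score multiplies the determinant by at least $\frac{d+1}{2d+1}$. Near-maximality thus forces $\ell\le1$. Consequently $\phi_i(z)=\sum_t\lambda_t\phi_i(z_t)$ with $\|\lambda\|_2\le1$. So if two greedy profiles agree at the states $s_1,\dots,s_{2d}$, their $Q$-functions differ everywhere by at most
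$$2\nu(1+\sqrt{2d})\le5\nu\sqrt d.\tag{8}$$

For opponent $j$, form one cell for each of the values $\pm x_j(s_t)$ of $x_j(s)$, and one residual cell for all other states. A greedy policy is already constant on cells of the first kind. Replace it by action $1$ on the residual cell. It remains to show that $|u_z(\mathbf b)-u_z(\mathbf b')|\le5\nu\sqrt d$ whenever $\mathbf b$ and $\mathbf b'$ differ only for opponents whose residual cell contains $s$.

For such an opponent $j$, choose $v\perp x_j(s)$ with $\langle v,x_j(s_t)\rangle\ne0$ for all $t$. Given an action $b$, let row $l$ of $\Theta_j$ be $l\,v+\epsilon\mathbf 1\{l=b\}x_j(s)$. For small $\epsilon>0$, this policy plays $b$ at $s$, and its actions at the states $s_t$ do not depend on $b$. For each remaining opponent, fix one greedy policy that plays her prescribed action at $s$. Now (8) gives the claim.

**Part ii).** Take $\mathcal S=[N]$, $H=1$, $\psi_2(s)=(1,s/N)/\sqrt2$, $r_1=\mathbf 1\{a_2=1\}$ and $r_2=0$. Let all transitions lead to one state, so that continuation values are constants. The $Q$-functions of player 2 are then exactly linear.

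Under a softmax policy, the probability of action $1$ is monotone in $s$. It is therefore a convex combination of indicators of initial and final segments $I\subseteq[N]$. Let $p_s$ indicate the dyadic intervals that contain $s$, and let $q_I$ indicate those in the dyadic decomposition of $I$. Then $\mathbf 1_I(s)=\langle p_s,q_I\rangle$, and both vectors have squared norm $O(\log N)$.

By the Johnson–Lindenstrauss lemma, some linear map into dimension $O(\nu^{-2}\log^3N)$ preserves all these inner products up to $\nu$, and all these norms up to a factor $2$. Give player 1 the image of $p_s$ and a constant coordinate as features, rescaled to norm at most one. The required coefficients have norm $O(\log N)$, which is at most $\sqrt d$ after padding. So Assumption 1 holds.

A partition into fewer than $N$ cells merges two states. Some greedy policy plays different actions at them, so one of the two has error at least $1/2$. ∎
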